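# When Dispersing Wind Hurts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a single common site is the worst arrangement of $N$ Cournot wind producers who privately observe their wind. We hold each farm's wind distribution fixed, allow any joint distribution, and measure the welfare loss from the satiation surplus. Prices may be negative. For each fixed smooth, concave and decreasing inverse demand, the worst-case ratio of this loss to the single-site loss converges, as $N\to\infty$, to an explicit constant in $[4/3,3/2)$. The constant is $4/3$ exactly when demand is linear, and the bound $3/2$ cannot be lowered. The worst-case ratio of expected prices grows like $\sqrt N$, with an explicit coefficient. Four wind levels suffice to attain both limits. With linear demand, the bound $4/3$ holds for every $N$, and a single site is always worst if and only if $N\le3$. For all concave demands, announcing one aggregate number ensures that dispersion does not reduce welfare.

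## 1 Introduction

As wind power grows, planners are routinely advised to spread the farms out. Distant farms are seldom becalmed together, so their total supply is steadier. Kakhbod, Ozdaglar and Schneider (2021), henceforth KOS, add a strategic argument. A producer with plenty of wind withholds less when its rivals may have little. In their model wind is either high or low, welfare increases with dispersion, and the worst arrangement puts every farm at the same site.

A single site, however, tells every producer what the others know. Once farms are separated, a producer may cut its output because it expects rivals to expand, when those rivals expand only because they expect a lull. This suggests two questions. *Is one site really the worst way to place wind farms? If not, how much worse can dispersion be?*

We answer both in the KOS model with an arbitrary wind distribution. Dispersion can raise the welfare loss. For a fixed smooth concave demand, we find the exact worst-case factor in the limit of many producers. It is $4/3$ for linear demand and lies strictly between $4/3$ and $3/2$ otherwise. The expected price has no such protection. It can rise by a factor asymptotic to $\frac12\sqrt{\kappa N}$, and by no more, where $\kappa$ is normalized monopoly revenue. These worst cases range over wind distributions, joint distributions and equilibria, and the wind distribution may depend on $N$.

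With linear demand the equilibrium is unique, and we also treat small markets. One site is worst for up to three producers. With four or more, it fails to be worst for *every* atomless wind distribution whose support contains a neighborhood of the Cournot output.

Finally, we give a remedy for any concave demand and any $N$. If the total shortfall of wind below the Cournot output is announced, no siting has lower welfare than a single site.

### 1.1 Literature Review

Dispersion has three effects in our model.

1. **Diversification.** Total availability becomes less variable (see Fertig et al., 2012).
2. **Less curtailment by producers who expect a lull.** This is the effect identified by KOS.
3. **More curtailment by producers who expect the second effect.** This is our subject.

KOS is the closest work. It proves that welfare increases with dispersion for two wind levels, both in a duopoly and, under stochastic dominance conditions, in an oligopoly. Richter (2013) allows general capacity distributions but assumes independence. Fabra and Llobet (2023) study auctions with privately known capacities. In Zhang, Johari and Rajagopal (2015), firms commit to quantities before capacity is realized. To our knowledge, no earlier work bounds the harm from dispersion over all joint distributions.

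Our upper bounds combine a first-order condition with a pointwise inequality. This method comes from work on the price of anarchy (Correa, Schulz and Stier-Moses, 2008; Roughgarden and Schoppmann, 2015). The constant $4/3$ also appears in selfish routing (Roughgarden and Tardos, 2002), where an equilibrium is compared with an optimum. Here two equilibria are compared.

Our examples use chains of types, as in Rubinstein (1989) and Kajii and Morris (1997). The change between three and four producers is the one that Theocharis (1960) found for Cournot adjustment. Weinstein and Yildiz (2007) relate such instability to higher-order beliefs.

Sections 2 and 3 present the model and the equilibrium conditions, and Section 4 describes the mechanism. Sections 5 and 6 treat welfare and price. Section 7 treats linear demand, Section 8 treats forecasts, and Section 9 concludes. Omitted proofs are in the Appendix.

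## 2 Benchmark Model

There are $N\ge2$ producers with zero marginal cost. Producer $i$ has wind availability $w_i\ge0$, with a distribution $F$ of bounded support. A **siting** is a joint distribution of $(w_1,\dots,w_N)$ whose marginals all equal $F$. The **single site** is the siting with $w_1=\dots=w_N$.

Producer $i$ has information $\mathcal I_i$, which includes $w_i$. It chooses $q_i\in[0,w_i]$ to maximize $\mathbb E[q_iP(Q)\mid\mathcal I_i]$, where $Q=\sum_jq_j$. Our upper bounds allow arbitrary further signals under a common prior. In all our examples, a producer observes only $w_i$ and the equilibrium is symmetric.

The inverse demand $P$ is twice differentiable on $[0,\infty)$, with $P(0)>0$, $P'<0$ and $P''\le0$. We choose units so that $P(1)=0$. The price $p=P(Q)$ is negative when $Q>1$.

It is convenient to work with the **gap** $u=1-Q$. Put
$$f(u)=P(1-u),\qquad C(u)=\int_0^uf(x)\,dx,\qquad b=f'(0).$$
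Then $f$ is increasing and concave, and $C$ is convex and nonnegative. Welfare is $U(Q)=\int_0^QP$, so $C(u)=U(1)-U(Q)$. The **welfare loss** is
$$D=\mathbb E\,C(u)=U(1)-\mathbb E\,U(Q).$$
It counts the surplus lost to both scarcity and withholding. If $P$ is the marginal cost of the thermal generation that wind displaces, then $C(u)$ is the remaining fuel bill for $u\geq0$.

The Cournot output $c$ solves $P(Nc)+cP'(Nc)=0$. Write $u_N=1-Nc$ and $p_N=f(u_N)$. At a single site information is complete, and each producer sells $\min\{w,c\}$. The gap there is $v_0=1-N\min\{w,c\}$, the price is $p_0=f(v_0)$, and the loss is $D_0=\mathbb E\,C(v_0)>0$. We study
$$\rho_N=\sup\frac{D}{D_0},\qquad \sigma_N=\sup\frac{\mathbb Ep}{\mathbb Ep_0}.$$
The suprema are over $F$, sitings, information and Bayesian Nash equilibria. The same $F$ is used in the numerator and the denominator.

## 3 Equilibrium

When the gap is $u$, a producer selling $q$ has marginal profit
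$$m(q,u)=f(u)-qf'(u).$$
This is increasing in $u$ and decreasing in $q$. Profit is strictly concave in own output. Hence a strategy profile is an equilibrium if and only if, for each $i$, almost surely,
$$(q_i-y)\,\mathbb E[m(q_i,u)\mid\mathcal I_i]\ge0\quad\text{for all }y\in[0,w_i].\tag{1}$$

Let $g(u)=m(c,u)$. This function is strictly increasing, is smaller than $f$, and vanishes at $u_N$. Concavity gives $cf'(u_N)=f(u_N)\ge u_Nf'(u_N)$, so $0<u_N\le c<1/N$. Therefore, as $N\to\infty$,
$$c\sim u_N\sim 1/N,\qquad p_N\sim b/N,\qquad C(u_N)\sim b/(2N^2).\tag{2}$$

Let $q_i^0=\min\{w_i,c\}$. Then $v=1-\sum_iq_i^0\in[u_N,1]$ is the gap that would result if producers kept their single-site strategies. It is an average of $N$ variables, each distributed as $v_0$. Thus
$$\mathbb Ev=\mathbb Ev_0,\qquad \mathbb E\,C(v)\le D_0.\tag{3}$$
The inequality in (3) is the gain from diversification. The next lemma limits the strategic response.

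**Lemma 1.** *In every equilibrium, $\mathbb E[(v-u)g(u)]\ge0$. The same holds conditional on any signal observed by all producers.*

*Proof.* We have $(q_i-q_i^0)(q_i-c)\ge0$. Indeed, this is a square if $w_i\ge c$, and both factors are nonpositive if $w_i<c$. Since $m(q_i,u)=g(u)-(q_i-c)f'(u)$,
$$(q_i-q_i^0)\,m(q_i,u)\le(q_i-q_i^0)\,g(u).$$
By (1), the left side has nonnegative expectation given $\mathcal I_i$. Sum over $i$ and use $\sum_i(q_i-q_i^0)=v-u$. ∎

With linear demand, $P(Q)=1-Q$, the equilibrium exists and is unique. Condition (1) then characterizes the maximizer of the strictly concave functional $\mathbb E[Q-\frac12Q^2-\frac12\sum_iq_i^2]$ over a closed, bounded, convex subset of $L^2$. This is the team argument of Radner (1962).

## 4 How Strategic Curtailment Spreads

Our examples use four wind levels, which we call types.

- Type $L$ is in a lull. It has availability $L<c$ and sells all of it.
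- Type $M$ has availability $c$ and sells all of it.
- Types $A$ and $B$ sell $q_A>c$ and $q_B\in(0,c)$. Their availabilities are two distinct numbers above $q_A$.

Nature draws one of three regimes, with probabilities $\pi_1,\pi_2,\pi_3$, and assigns the roles by a uniformly random permutation. Each $k_j$ below lies in $\{1,\dots,N-1\}$.

| Regime | Producers | Resulting gap |
|---|---|---|
| 1 | $k_1$ of type $A$, the rest of type $L$ | $u_1$ |
| 2 | $k_2$ of type $A$, the rest of type $B$ | $u_2$ |
| 3 | $k_3$ of type $B$, the rest of type $M$ | $u_3$ |

**Lemma 2.** *Suppose $m(q_A,u_1)>0$ and $m(q_B,u_2)<0$. Then there are positive probabilities satisfying*
$$\begin{aligned}\pi_1k_1\,m(q_A,u_1)&=-\pi_2k_2\,m(q_A,u_2),\\ \pi_3k_3\,m(q_B,u_3)&=-\pi_2(N-k_2)\,m(q_B,u_2),\end{aligned}\tag{4}$$
*and with these probabilities the stated outputs form an equilibrium.*

*Proof.* We have $m(q_A,u_2)<m(q_B,u_2)<0$. Since $u_3>u_N$, we also have $m(q_B,u_3)>m(c,u_3)>0$. So (4) has a positive solution. By Bayes' rule, (4) says that types $A$ and $B$ have zero expected marginal profit. Types $L$ and $M$ are at capacity, with marginal profits $m(L,u_1)>m(q_A,u_1)>0$ and $m(c,u_3)>0$. Hence (1) holds. ∎

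The intuition is as follows. Type $A$ expands because its rivals may be in a lull. Type $B$ knows that there is no lull, but curtails because it may face type $A$. In regime 3, type $A$ is absent and type $M$ cannot make up the missing output. Regime 3 can have probability close to one, so a rare lull causes curtailment in ordinary weather.

A given farm is in a lull with probability $\ell=\pi_1(N-k_1)/N$. Therefore
$$D=\sum_j\pi_jC(u_j),\qquad D_0=\ell\,C(1-NL)+(1-\ell)\,C(u_N).\tag{5}$$
The same formulas with $f$ in place of $C$ give the expected prices.

## 5 Social Welfare vs. Dispersion

For $\lambda\ge1$, define
$$\theta(\lambda)=\sup_{0\le x\le y\le1,\ y>0}\frac{C(x)+\lambda(y-x)f(x)}{C(y)}.$$
Convexity gives $C(x)+(y-x)f(x)\le C(y)$. So $\theta$ is continuous, nondecreasing and unbounded, with $\theta(1)=1$ and $\theta(\lambda)\le\lambda$. Hence there is a unique $\lambda^*$ such that
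$$\theta(\lambda^*)=\frac{2\lambda^*}{2\lambda^*-1}=:\rho(P),\tag{6}$$
and $\lambda^*\ge3/2$. Our main result identifies this number as the worst-case cost of dispersion.

**Proposition 1.** *For each fixed $P$ as in Section 2, $\lim_{N\to\infty}\rho_N=\rho(P)$. The limit is unchanged if $F$ is restricted to four wind levels and each producer observes only its own availability.*

The two sides of (6) correspond to two kinds of weather. The left side measures the effect of expansion during a deep lull. The right side measures the effect of curtailment in ordinary weather, when the gap is of order $1/N$. Lemma 1 is a budget constraint linking the two, and $\lambda^*$ is its multiplier. The sitings of Section 4 exhaust this budget in the limit.

**Proposition 2.** *For every $P$ as in Section 2,*
$$\tfrac43\le\rho(P)<\tfrac32 .$$
*The lower bound is an equality if and only if $P$ is linear on $[0,1]$. The supremum of $\rho(P)$ over all such $P$ is $3/2$.*

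Thus linear demand is the most favorable case. The sitings that attain Proposition 1 have losses of order $N^{-2}$, and they have a negative price in the rare regime 2. For linear demand, Example 2 below attains $4/3$ with positive prices.

It matters that demand is fixed before $N$ grows.

**Example 1.** *For $N=2$, the ratio $\rho_2$ is unbounded as $P$ ranges over smooth concave demands.*

## 6 Price vs. Dispersion

KOS observe that diversification can raise the expected price when demand is strictly concave. That effect is bounded: since $f(v)\le bv$ and $f(v_0)\ge P(0)v_0$, it raises the expected price by a factor of at most $b/P(0)$. The strategic effect has no bound independent of $N$. Let
$$\kappa=\max_{0\le Q\le1}\frac{QP(Q)}{P(0)}\in[\tfrac14,1).$$

**Proposition 3.** *For every $N$,*
$$\sigma_N\le1+\tfrac12\sqrt{\kappa b/p_N}.$$
*For each fixed $P$, we have $\sigma_N\sim\frac12\sqrt{\kappa N}$ as $N\to\infty$, and four wind levels suffice to attain this asymptotically.*

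With linear demand, the bound is $1+\frac14\sqrt{N+1}$. In the worst case a total lull has probability of order $1/N$. At a single site it only doubles the Cournot price on average, which remains of order $1/N$. After dispersion, the price is of order $1/\sqrt N$ almost all the time.

## 7 Linear Demand: How Many Producers Does It Take?

In this section $P(Q)=1-Q$. Thus $c=u_N=1/(N+1)$, $p=u$ and $C(u)=u^2/2$.

**Proposition 4.** *For every $N$, $\rho_N\le4/3$.*

*Proof.* Here $g(u)=u-c$, and
$$u^2+4(v-u)(u-c)=\tfrac43v^2-\tfrac13(2v-3u+2c)^2-\tfrac43c(v-c).$$
Since $v\ge c$, the right side is at most $\frac43v^2$. Take expectations and apply Lemma 1 and (3). ∎

**Example 2.** Let $n$ be a multiple of 12 and let $N=n^3$. In Lemma 2 take
$$q_A=c+\frac cn,\qquad q_B=c-\frac cn,\qquad L=c-\frac{3nc}{N-n^2},$$
$$k_1=n^2,\qquad k_2=\frac N2+\frac n4,\qquad k_3=\frac n3.$$
The three prices are $(2n+1)c$, $c/2$ and $4c/3$, all positive. As $n\to\infty$, (4) gives $\pi_1\sim1/(18n^2)$ and $\pi_2\sim4/(9n^2)$. The single-site price in a lull is asymptotic to $3nc$. By (5),
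$$\frac{2D}{c^2}\to\frac{16}9+\frac4{18}=2,\qquad\frac{2D_0}{c^2}\to1+\frac9{18}=\frac32 .$$
So $D/D_0\to4/3$.

The same limit holds when wind is independent across farms given a common weather regime. To see this, draw types independently within each regime, with the same expected counts. Each type's expected marginal profit in each regime changes by $O(c/n)$, so the signs and the asymptotics of $\pi_j$ are unchanged. The mean price in each regime is also unchanged, and price fluctuations only increase $D$. Proposition 4 then gives the limit $4/3$.

**How large must the market be?** The next result gives the threshold. It also shows that the atom at $c$ in our examples is not needed for dispersion to hurt.

**Proposition 5.** *Let demand be linear.*

*(i) If $N\le3$, then $D\le D_0$ and $\mathbb Ep\le\mathbb Ep_0$ for every $F$, every siting and any further signals.*

*(ii) Let $N\ge4$, and let $F$ be atomless with a neighborhood of $c$ in its support. Then some siting has $D>D_0$ and $\mathbb Ep>\mathbb Ep_0$.*

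One unit of expected expansion induces up to half a unit of curtailment by each of $N-1$ rivals. The induced curtailment can exceed the expansion exactly when $N\ge4$.

## 8 Public Forecasting: What Is Enough?

We return to general concave demand. To protect the gains from dispersion, a system operator need not publish the availability of each farm.

**Proposition 6.** *Suppose the total shortfall $\sum_i\max\{c-w_i,0\}$ is announced before production. Then $D\le D_0$ for every $P$ as in Section 2, every $N$, every siting, any further signals and every equilibrium.*

In Section 4, expansion and curtailment are linked because type $A$ cannot tell whether there is a lull. The announcement breaks this link.

## 9 Conclusion

Beyond two wind levels, a single site need not be the worst arrangement. For a fixed concave demand and many producers, dispersion can raise the welfare loss by a factor between $4/3$ and $3/2$, and the expected price by a factor of order $\sqrt N$. The cause is informational, and one public statistic restores the welfare ranking.

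These are worst-case results, and we do not claim that the extremal sitings fit measured wind. We have not determined $\rho_N$ exactly for finite $N\ge4$, even with linear demand.

## References

Correa, J., A. Schulz and N. Stier-Moses (2008). A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior* 64.

Fabra, N. and G. Llobet (2023). Auctions with privately known capacities: understanding competition among renewables. *Economic Journal* 133.

Fertig, E., J. Apt, P. Jaramillo and W. Katzenstein (2012). The effect of long-distance interconnection on wind power variability. *Environmental Research Letters* 7.

Kajii, A. and S. Morris (1997). The robustness of equilibria to incomplete information. *Econometrica* 65.

Kakhbod, A., A. Ozdaglar and I. Schneider (2021). Selling wind. *The Energy Journal* 42(1). arXiv:1812.11420.

Radner, R. (1962). Team decision problems. *Annals of Mathematical Statistics* 33.

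Richter, J. (2013). Incomplete information in Cournot oligopoly: the case of unknown production capacities. EWI Working Paper 13/01.

Roughgarden, T. and F. Schoppmann (2015). Local smoothness and the price of anarchy in splittable congestion games. *Journal of Economic Theory* 156.

Roughgarden, T. and É. Tardos (2002). How bad is selfish routing? *Journal of the ACM* 49.

Rubinstein, A. (1989). The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review* 79.

Theocharis, R. (1960). On the stability of the Cournot solution on the oligopoly problem. *Review of Economic Studies* 27.

Weinstein, J. and M. Yildiz (2007). Impact of higher-order uncertainty. *Games and Economic Behavior* 60.

Zhang, B., R. Johari and R. Rajagopal (2015). Competition and efficiency of coalitions in Cournot games with uncertainty. arXiv:1503.02479.

## Appendix: Proofs omitted from main text

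We use two elementary inequalities. First, if $u\le0\le v$ and $\lambda\ge1$, then $g(u)\le f(u)\le0$, so
$$C(u)+\lambda(v-u)g(u)\le C(u)-|u|\,|f(u)|\le0.\tag{7}$$
Second, if $u\ge u_N$, then $cf'(u)\le cf'(u_N)=p_N$, so
$$g(u)\ge f(u)-p_N.\tag{8}$$

The lower bounds in Propositions 1 and 3 use the following sitings.

**Lemma 3.** *Fix $0<x<y\le1$ and a sufficiently large integer $n$. Let $k=k(N)$ be a positive integer with $k=o(N)$. For large $N$ there are equilibria as in Lemma 2 with $1-NL=y$ such that, as $N\to\infty$, the gap $u_2$ stays bounded and*
$$u_1\to x,\qquad u_3\sim\frac{1+k/n}{N},\qquad \pi_2=O\!\left(\frac{k^2}{N^2}\right),\qquad\pi_3\to1,$$
$$\ell\sim\pi_1\sim(1+\varepsilon_n)\,\frac{b\,k(k+1)}{n^2N^2\,(y-x)f(x)}.$$
*Here $\varepsilon_n$ does not depend on $N$ or $k$, and $\varepsilon_n\to0$ as $n\to\infty$.*

*Proof.* Put $X=y-x$ and choose
$$L=\frac{1-y}N,\qquad q_A=\frac X{n^3},\qquad q_B=\Big(1-\frac1n\Big)c,$$
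$$k_1=n^3,\qquad k_2=\Big\lceil\frac{n^2+n}X\Big\rceil,\qquad k_3=k.$$
By (2), $L<c<q_A$ for large $N$. As $N\to\infty$, we have $u_1\to x$ and $u_2\to-e_n$, where
$$e_n=\frac{k_2X}{n^3}-\frac1n\in\Big[\frac1{n^2},\ \frac1{n^2}+\frac1{n^3}\Big].$$
Also $u_3=u_N+kc/n\to0$. The marginal profits satisfy
$$m(q_A,u_1)\to f(x)-\frac{X}{n^3}f'(x),\qquad m(q_B,u_2)\to f(-e_n),$$
$$m(q_A,u_2)\to f(-e_n)-\frac X{n^3}f'(-e_n).$$
For large $n$ the first limit is positive and the second is negative, so Lemma 2 applies. Further,
$$m(q_B,u_3)=[f(u_3)-f(u_N)]+c\,[f'(u_N)-f'(u_3)]+\frac cnf'(u_3)\sim\frac{b(k+1)}{nN},$$
because the middle term is $o(c)$. Now (4) gives
$$\frac{\pi_2}{\pi_3}\sim\frac{b\,k(k+1)}{nN^2\,|f(-e_n)|},\qquad \frac{\pi_1}{\pi_2}\to\frac{k_2}{n^3}\cdot\frac{|f(-e_n)|+Xf'(-e_n)/n^3}{f(x)-Xf'(x)/n^3}.$$
Since $k=o(N)$, we get $\pi_3\to1$. As $n\to\infty$, we have $|f(-e_n)|\sim b/n^2$ and $k_2/n^3\sim1/(nX)$. Multiplying the two ratios gives the formula for $\pi_1$. ∎

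**Proof of Proposition 1.** Write $\lambda=\lambda^*$ and $\rho=\rho(P)$.

*Upper bound.* We claim that, uniformly in $u\le1$ and $v\in[u_N,1]$,
$$C(u)+\lambda(v-u)g(u)\le(\rho+o(1))\,C(v)\quad\text{as }N\to\infty.\tag{9}$$
Taking expectations and using Lemma 1 and (3) then gives $\limsup\rho_N\le\rho$.

For $u\le0$, (9) follows from (7). For $0\le u\le v$, it follows from $g\le f$ and $\theta(\lambda)=\rho$. For $u\geq v$, (8) bounds the left side of (9) by
$$\Psi(u)=C(u)-\lambda(u-v)(f(u)-p_N).$$
On $[v,1]$ we have $\Psi'(u)\le\lambda p_N-(\lambda-1)f(u)$. Since $\lambda\ge3/2$, this is nonpositive whenever $f(u)\ge3p_N$. For large $N$, that includes every $u\ge4u_N$. So $\Psi$ is maximized either at $u=v$, where it equals $C(v)$, or at a point with $v\le u\le4u_N$.

In the second case, write $u=\xi u_N$ and $v=\zeta u_N$, with $1\le\zeta\le\xi\le4$. Uniformly on this range,
$$\frac{\Psi(u)}{bu_N^2}=\frac{\xi^2}2-\lambda(\xi-\zeta)(\xi-1)+o(1)\le\frac{\xi^2}2-\lambda(\xi-\zeta)^2+o(1).$$
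Over all real $\xi$, the maximum of $\xi^2/2-\lambda(\xi-\zeta)^2$ is $\lambda\zeta^2/(2\lambda-1)=\rho\zeta^2/2$. Since $C(v)/(bu_N^2)=\zeta^2/2+o(1)$ and $\zeta\ge1$, (9) follows.

*Lower bound.* Fix $\rho'\in(1,\rho)$. By (6), there are $x$ and $y$ with
$$C(x)+\lambda(y-x)f(x)\ge\rho'C(y).$$
Because $\rho'>1$, necessarily $0<x<y$. Put $J=(y-x)f(x)$ and apply Lemma 3 with $k=\lceil(\rho-1)n\rceil$. In (5), discard the nonnegative term $\pi_2C(u_2)$. Letting $N\to\infty$ and then $n\to\infty$ gives
$$\liminf_{N\to\infty}\rho_N\ge\frac{\rho^2/2+(\rho-1)^2\,C(x)/J}{1/2+(\rho-1)^2\,C(y)/J}.$$
Now $C(x)/J\ge\rho'C(y)/J-\lambda$, and (6) gives $\lambda=\rho/(2(\rho-1))$. So the numerator is at least
$$\rho/2+\rho'(\rho-1)^2\,C(y)/J.$$
The ratio is therefore at least $\rho'$. Let $\rho'\uparrow\rho$. ∎

**Proof of Proposition 2.** Take $x=2/3$ and $y=1$ in the definition of $\theta(2)$. We have
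$$C(\tfrac23)+\tfrac23f(\tfrac23)-\tfrac43C(1)=\tfrac23f(\tfrac23)-\tfrac13\int_0^{2/3}f-\tfrac43\int_{2/3}^1f.$$
The right side vanishes when $f$ is replaced by any affine function. Since $f$ lies below its tangent at $2/3$, the right side is nonnegative, and it is positive unless $f$ is linear on $[0,1]$. Thus $\theta(2)\ge4/3$, strictly so in the nonlinear case. In the linear case,
$$x^2+4x(y-x)=\tfrac43y^2-\tfrac13(2y-3x)^2$$
gives $\theta(2)=4/3$. By (6), $\lambda^*\le2$ and $\rho(P)\ge4/3$, with equality exactly in the linear case.

For the upper bound, let $b_1=f'(1)>0$, so that $b_1\le f'\le b$ on $[0,1]$. For $0\le x\le y\le1$,
$$\begin{aligned}\tfrac32C(y)-C(x)-\tfrac32(y-x)f(x)&=\tfrac12C(x)+\tfrac32\big[C(y)-C(x)-(y-x)f(x)\big]\\&\ge\tfrac{b_1}4\big[x^2+(y-x)^2\big]\ge\tfrac{b_1}{4b}\,C(y).\end{aligned}$$
So $\theta(3/2)<3/2$. Hence $\lambda^*>3/2$ and $\rho(P)<3/2$.

Finally, take $P_j(Q)=1-Q/j-(1-1/j)Q^j$ for integers $j\ge2$. Then $f_j(x)\to1$ and $C_j(x)\to x$ for $x\in(0,1]$. Taking $y=1$ and $x$ small shows that $\theta_j(\lambda)\to\lambda$. Hence $\lambda_j^*\to3/2$ and $\rho(P_j)\to3/2$. ∎

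**Proof of Example 1.** The ratio does not depend on the unit of quantity, so we drop the normalization $P(1)=0$ and measure losses from the zero of $P$.

For small $\epsilon>0$, take the piecewise linear demand with $P(2)=1$ and slopes
$$-\tfrac12\ \text{ below }2-2\epsilon,\qquad-1\ \text{ on }[2-2\epsilon,\,2+\epsilon^3],\qquad-\epsilon^{-3}\ \text{ above }2+\epsilon^3.$$
Smooth it by convolution with a symmetric kernel supported on $[-\epsilon^4,\epsilon^4]$. This preserves concavity and changes $P$ only within $\epsilon^4$ of the corners. Then $c=1$.

In Lemma 2 take all $k_j=1$, with $L=1-4\epsilon$, $q_A=1+\epsilon+2\epsilon^3$ and $q_B=1-\epsilon$. The total outputs in the three regimes are $2-3\epsilon+2\epsilon^3$, $2+2\epsilon^3$ and $2-\epsilon$. As $\epsilon\to0$:

- the marginal profit of type $A$ in regime 1 tends to $1/2$;
- both marginal profits in regime 2 are asymptotic to $-\epsilon^{-3}$;
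- the marginal profit of type $B$ in regime 3 is $2\epsilon$.

Thus (4) gives $\pi_1\sim4\epsilon$ and $\pi_3\to1$.

The zero of $P$ lies in $(2,2+2\epsilon^3)$, so the loss at $Q=2$ is at most $2\epsilon^3$. The loss at $Q=2-\epsilon$ is at least $\epsilon$, and the loss at $Q=2L$ is asymptotic to $8\epsilon$. Since $\ell\sim2\epsilon$, we obtain $D\ge(1+o(1))\epsilon$ and $D_0\sim16\epsilon^2$. ∎

**Proof of Proposition 3.** *Upper bound.* Set
$$\lambda=\tfrac12\sqrt{\frac b{\kappa p_N}},\qquad R=1+\lambda\kappa=1+\frac b{4\lambda p_N},$$
and let $H(u,v)=f(u)+\lambda(v-u)g(u)$. Since $g\le f$, for every $u\le1$,
$$H(u,1)\le f(1)+\lambda(1-u)f(u)\le Rf(1).$$
If $u\le u_N$, then $H(u,u_N)\le p_N$. If $u>u_N$, put $d=f(u)-p_N$, so that $0<d\le b(u-u_N)$. By (8),
$$H(u,u_N)\le p_N+d-\lambda d^2/b\le Rp_N.$$
The function $H$ is affine in $v$. Hence $H(u,v)\le R\,T(v)$ on $[u_N,1]$, where $T$ is the chord of $f$ over that interval. Lemma 1, (3) and concavity of $f$ now give
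$$\mathbb Ep\le R\,\mathbb E\,T(v)=R\,\mathbb E\,T(v_0)\le R\,\mathbb Ep_0.$$
By (2), $R\sim\frac12\sqrt{\kappa N}$.

*Lower bound.* Apply Lemma 3 with $y=1$, with $x\in(0,1)$ satisfying $(1-x)f(x)=\kappa f(1)$, and with $k=\lceil n\sqrt{\kappa N}\rceil$. For fixed $n$, regimes 1 and 2 have probabilities $O(1/N)$ and bounded prices. Thus
$$\mathbb Ep\sim f(u_3)\sim b\sqrt{\kappa/N},\qquad \mathbb Ep_0=\ell f(1)+(1-\ell)p_N\sim(2+\varepsilon_n)\,b/N.$$
So $\liminf\sigma_N/\sqrt{\kappa N}\ge1/(2+\varepsilon_n)$. Let $n\to\infty$. ∎

**Proof of Proposition 5.** *(i)* Let $d_i=q_i-q_i^0$, with positive and negative parts $d_i^+$ and $d_i^-$. The output $q_i$ is the projection of $\frac12(1-\mathbb E[\sum_{j\ne i}q_j\mid\mathcal I_i])$ onto $[0,w_i]$. We have $q_j\le c+d_j^+$ and $\frac12(1-(N-1)c)=c$. Therefore
$$d_i^-\le\tfrac12\sum_{j\ne i}\mathbb E[d_j^+\mid\mathcal I_i].$$
Taking expectations and summing gives
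$$\sum_i\mathbb Ed_i^-\le\frac{N-1}2\sum_i\mathbb Ed_i^+.$$
For $N\le3$ it follows that $\mathbb E(v-u)=\sum_i\mathbb Ed_i\ge0$. By (3), $\mathbb Ep\le\mathbb Ep_0$. Moreover,
$$C(v)-C(u)\ge(v-u)u=(v-u)g(u)+c(v-u).$$
The right side has nonnegative expectation by Lemma 1. So $D\le\mathbb E\,C(v)\le D_0$.

*(ii)* Let $k=N-1\ge3$. We choose small positive numbers $t$, $s$ and $\eta$, in that order, with $t<1/N$. Let $c-\delta$ be the conditional mean of $F$ on $(c-2s,c-s)$. Let $c+\eta'$ be its conditional mean on $(c,c+\eta)$.

The four types are now disjoint sets of availabilities.

- Type $L$ is a subset of $(c-2s,c-s)$ with conditional mean $c-\delta$.
- Type $M$ is a subset of $(c,c+\eta)$ with conditional mean $c+\eta'$.
- Types $A$ and $B$ are subsets of $(c+s,\infty)$.

Such sets exist with any prescribed sufficiently small masses. This follows from Lyapunov's theorem, that an atomless finite-dimensional vector measure has convex range, applied to $(dF,\,w\,dF)$.

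Use the regimes of Section 4 with $k_1=k$ and $k_2=k_3=1$. Given the types, draw availabilities independently from $F$ conditioned on the corresponding sets. Types $L$ and $M$ sell all they have, while $q_A=c+t\delta$ and $q_B=c-t^2\delta$.

A type $L$ producer with availability $c-z$ has marginal profit $2z-kt\delta>0$. A type $M$ producer has marginal profit at least $t^2\delta-N\eta$, which is positive for small $\eta$. Types $A$ and $B$ have zero expected marginal profit when
$$\pi_1k(1-Nt)=\pi_2t(2-kt),\qquad \pi_2kt(1-Nt)=\pi_3\,(2t^2-k\eta'/\delta).$$

Take a positive solution small enough that the four sets can be given their implied masses. With the remaining probability, give all farms one common availability, drawn from $F$ conditioned on the complement of the four sets. Producers recognize this event and sell $\min\{w,c\}$ on it. This defines a siting with marginal $F$, together with its equilibrium.

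We have
$$\mathbb Ep-\mathbb Ep_0=-\sum_i\mathbb E(q_i-q_i^0)=(k\pi_2+\pi_3)t^2\delta-(k\pi_1+\pi_2)t\delta-k\pi_3\eta'.$$
Letting $\eta\to0$ and then $t\to0$ gives $\pi_2t/\pi_1\to k/2$ and $\pi_3t^2/\pi_1\to k^2/4$. Hence
$$\frac{\mathbb Ep-\mathbb Ep_0}{\pi_1\delta}\to\frac{k(k-2)}4\ge\frac34.$$
The first limit does not depend on $s$. So we can fix $t$, depending only on $N$, such that $\mathbb Ep-\mathbb Ep_0\ge\pi_1\delta/2$ for every small $s$ and all sufficiently small $\eta$.

For the loss, write
$$D-D_0=c\,(\mathbb Ep-\mathbb Ep_0)+\tfrac12\,\mathbb E(p-c)^2-\tfrac12\,\mathbb E(p_0-c)^2.$$
Availabilities outside the four sets contribute equally to the last two terms. Of the four sets, only $L$ contributes to the last term. It has mass $\pi_1/N$, and on it $p_0-c\le2Ns$. Since $\delta>s$,
$$D-D_0\ge\pi_1\,(cs/2-2Ns^2).$$
This is positive for small $s$. ∎

**Proof of Proposition 6.** The announcement reveals $v$, so Lemma 1 holds conditional on $v$. By (3), it suffices to show that $\mathbb E[C(u)\mid v]\le C(v)$.

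If $v=u_N$, then $(v-u)g(u)<0$ unless $u=v$. So $u=v$ almost surely on this event.

If $v>u_N$, put $\lambda=f(v)/g(v)\ge1$. The ratio $g/f=1-cf'/f$ is increasing on $(0,1]$. Hence, for $0<u\le1$, we have $\lambda(v-u)g(u)\le(v-u)f(u)$. By convexity,
$$C(u)+\lambda(v-u)g(u)\le C(v).$$
For $u\le0$, the same inequality follows from (7). Take expectations conditional on $v$ and apply Lemma 1. ∎
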